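\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[ruled]{algorithm2e}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pf}{\par\smallskip\noindent\textbf{Proof: }}
\newcommand{\eop}{\hfill$\square$\par}

\title{Parameter-free Adaptive Gradient Methods for Sparse Strongly-Convex Functions: What Replaces the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive gradient methods are designed for sparse gradients, but a strongly convex function has a dense gradient almost everywhere. We study losses that involve only some active features and are $\lambda$-strongly convex in those. What should then replace $d$ in the $O(d\log T)$ regret of parameter-free SC-Adagrad? The answer is the Grundy covering number $\gamma$ of the family of active sets. A master algorithm that knows neither $\lambda$ nor the family has regret at most $(1+o(1))\gamma G^2\ln T/(2\lambda)$. On a ball it is minimax optimal up to a universal constant, for every family and even for every individual sequence of active sets. We also determine the minimax regret for shuffled data. It is governed by a count of directed paths, and over any class of families it grows like $\log T$, $\log^2T$ or $\sqrt T$.
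\end{abstract}

\section{Introduction}

Online convex optimization (OCO) models learning from a stream of examples. When each example involves only some of the $d$ features, a round goes as follows:
\begin{itemize}
\item the learner plays $\x_t$ in a convex set $C$;
\item the environment picks a set $S_t$ of active features and a loss $f_t$ that depends only on them;
\item the learner pays $f_t(\x_t)$ and observes $S_t$ and the gradient $\g_t$.
\end{itemize}
Performance is measured by
$$R_T=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in C}\sum_{t=1}^T f_t(\x).$$
The classical rates are $O(\sqrt T)$ for convex losses \cite{zinkevich}, $O(d\log T)$ for exp-concave losses and $O(\log T)$ for strongly convex losses \cite{hak}.

Gouda, Naveed and Kamath \cite{source} aim to handle sparse gradients and unknown strong convexity together. They state an $O(d\log T)$ bound and remark on the gap between it and $O(\log T)$. Their two aims conflict, because each partial derivative of a strongly convex function vanishes only on a null set. The natural repair is to require strong convexity \emph{only in the active features}, as when a ridge penalty is applied only to the features present in an example. We ask which factor then belongs in front of $\log T$, and whether it can be attained without knowing $\lambda$.

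Suppose the active sets come from a family $\HH$. Call a sequence of its members \emph{legal} if each contains a feature that the earlier ones lack, and let $\gamma$ be the greatest length of such a sequence. Let $G$ bound the gradients, let $C$ be a ball of diameter $D\le G/(2\lambda)$, and suppose $\tau=\lambda D\sqrt T/G\ge1$. We prove that, up to universal constants, the minimax regret is
$$
\underbrace{\frac{G^2}{\lambda}\,\gamma\ln\Big(1+\frac{\tau}{\gamma}\Big)}_{\text{worst order (Theorem 3)}}
\qquad\text{and}\qquad
\underbrace{\frac{G^2}{\lambda}\,\max\, k\ln\Big(1+\frac{\tau^2}{kP}\Big)}_{\text{random order (Theorem 4)}} .
$$
The maximum is over legal sequences, $k$ is the length of the sequence, and $P$ counts the directed paths in a graph that records its overlaps.

Dense losses have $\gamma=1$, while arbitrary active sets of size $s$ have $\gamma=d-s+1$. So the factor $d$ is unavoidable for unstructured sparse losses, and structure can remove it. The order of the data also matters. For the nested sets $\{1,\dots,j\}$ with $d\ge\sqrt T$, shuffling lowers the regret from $\Theta(\sqrt T)$ to $\Theta(\log^2T)$.

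One algorithm attains all of these rates. It keeps the two levels of \cite{source}, restricts the surrogate loss to the active features, and lets each expert count activations.

\section{Related Work}

Adagrad \cite{adagrad} gives each coordinate its own step size. SC-Adagrad \cite{scadagrad} drops its square root and, for known $\lambda$, has regret of order $dG_\infty^2\lambda^{-1}\log T$, where $G_\infty$ bounds the entries of the gradients. Costs supported on the edges of a hypergraph, with the regularizer split over the active features, appear in \cite{hogwild}. Minimax rates for sparse data without curvature were found in \cite{djm}.

MetaGrad \cite{metagrad} introduced the tilted exponential weights that we use. Maler \cite{maler} added the strongly convex surrogate on which \cite{source} builds. Recent universal algorithms use a single learner in place of the experts \cite{asgari,yang}. The dimension-free logarithmic bounds in these works need curvature in every direction. Our losses are $\lambda/G^2$-exp-concave, so \cite{metagrad,maler,yang} give a worst-case bound of $O(d\log T)$ for them. The random-order results of \cite{garber,sherman} depend on the strong convexity of the average loss, which here can be as small as $\lambda/T$.

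Legal sequences and the Grundy covering number come from graph theory \cite{bresar}. They are close relatives of the eluder dimension \cite{russo,li} and of acyclic subgraphs of feedback graphs \cite{alon}. We know of no earlier link between them and strongly convex regret, or of an earlier use of the path count $P$ in a regret bound.

The parts of our algorithm are standard. In particular, its growing damping term follows the balancing idea of \cite{bhr,do}. Our lower bounds adapt quadratic adversaries in the style of \cite{abernethy} and the van Trees inequality \cite{gill}. Our counting lemmas use random sampling in the spirit of the Caro--Wei bound. The new contribution is the characterization in Theorems 2--4.

\section{Setup}
\subsection{Notation}
The decision set $C\subseteq\mathbb R^d$ is compact and convex, $\x^*$ is a best decision in hindsight, and $\g_t=\nabla f_t(\x_t)$. We write $\|\x\|_S^2=\sum_{i\in S}x_i^2$ for a set $S$ and $\|\x\|_A^2=\x^\top A\x$ for a matrix $A$. The weighted projection is $\Pi_C^A(\y)=\arg\min_{\x\in C}\|\x-\y\|_A$. Let
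$$n_{t,i}=\#\{s\le t:i\in S_s\},\qquad m_t=\min_{i\in S_t}n_{t,i},\qquad \Lambda(a)=\sum_{t=1}^T\frac1{a+m_t}.$$
Thus $m_t$ is the count of the rarest active feature, which we call $i_t$. Put $\sigma=\lambda D/G$, $\tau=\sigma\sqrt T$ and
$$\psi(x)=\int_0^x\min\{1,1/y\}\,dy=\begin{cases}x,&x\le1,\\ 1+\ln x,&x\ge1.\end{cases}$$
Note that $\ln(1+x)\le\psi(x)\le2\ln(1+x)$, and that $K\psi(x/K)$ is nondecreasing in $K$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

\subsection{Assumptions and Definitions}
\textbf{Assumption 1:} $\|\nabla f_t(\x)\|\le G$ for all $t$ and $\x\in C$.

\noindent\textbf{Assumption 2:} $C$ has diameter at most $D$.

\noindent\textbf{Assumption 3:} Each $S_t$ belongs to a family $\HH$ of nonempty subsets of $[d]$. The gradient of $f_t$ vanishes outside $S_t$, and
$$f_t(\y)\ge f_t(\x)+\langle\nabla f_t(\x),\y-\x\rangle+\frac\lambda2\|\y-\x\|_{S_t}^2\qquad(\x,\y\in C).$$
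The setting of \cite{source} is $\HH=\{[d]\}$. As there, the algorithm is given $G$, $D$ and $T$. It is not given $\lambda$ or $\HH$.

\medskip\noindent\textbf{Definition 1: Legal sequence.} A legal sequence of length $k\ge1$ consists of sets $E_1,\dots,E_k\in\HH$ and features $v_j\in E_j\setminus(E_1\cup\dots\cup E_{j-1})$. The \emph{Grundy covering number} $\gamma$ is the largest such $k$.

For example, $k$ disjoint groups of features have $\gamma=k$. The nested sets $\{1,\dots,j\}$ have $\gamma=d$. If the active sets are the supports of the rows of a data matrix, then $\gamma$ is at most its rank, since a legal sequence selects a nonsingular triangular submatrix.

\medskip\noindent\textbf{Definition 2: Path count.} In a legal sequence, draw an arrow $j\to l$ if $l>j$ and $v_j\in E_l$. The number of directed paths starting at $j$, including the trivial path, satisfies
$$P_j=1+\sum_{l:\,j\to l}P_l.$$
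The \emph{path count} is $P=\sum_jP_j$, so $k\le P<2^k$. Let $\alpha$ be the greatest length of a legal sequence with no arrows, and let
$$W=\max_{\text{legal sequences}}k\ln\Big(1+\frac{\tau^2}{kP}\Big).$$

\section{Algorithm}

Each expert guesses a modulus $\mu$ and learns from the surrogate loss
$$s_t^\mu(\x)=\langle\g_t,\x-\x_t\rangle+\frac\mu2\|\x-\x_t\|_{S_t}^2 .$$
The meta algorithm scores that expert with $s_t^{\mu/2}$. The other half of the quadratic term will pay for the difference between $\g_t$ and the surrogate gradient.

\begin{algorithm}[h]
\caption{Meta algorithm}
\For{$t=1,\dots,T$}{
Collect $\x_t^j$ from each expert $j$ and play $\x_t=\sum_j\pi_t^j\eta_j\x_t^j\big/\sum_j\pi_t^j\eta_j$\;
Observe $\g_t,S_t$ and pass $\x_t,\g_t,S_t$ to the experts\;
Set $\pi_{t+1}^j=\pi_t^j\exp\big(-\eta_js_t^{\mu_j/2}(\x_t^j)\big)$ for every $j$\;}
\end{algorithm}

\begin{algorithm}[h]
\caption{Counting expert $j$, with $\mu=\mu_j$}
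\KwIn{any $\x_1^j\in C$, and $Z_0=0$}
\For{$t=1,\dots,T$}{
Report $\x_t^j$ and receive $\x_t,\g_t,S_t$\;
$\delta_t=4\mu/\epsilon+\epsilon Z_{t-1}/D^2$ and $A_t=\delta_tI+\mu\,\diag(n_{t,1},\dots,n_{t,d})$\;
$\x_{t+1}^j=\Pi_C^{A_t}\big(\x_t^j-A_t^{-1}\nabla s_t^\mu(\x_t^j)\big)$\;
$Z_t=Z_{t-1}+\|\g_t\|_{A_t^{-1}}^2$\;}
\end{algorithm}

\noindent\textbf{Experts:} Fix $\epsilon\in(0,1]$ and set
$$\mu_j=\frac{(1+\epsilon)^jG}{D\sqrt T},\qquad\frac1{\eta_j}=\frac{4G^2}{\mu_j}+2GD,\qquad\pi_1^j=\frac1{(j+1)(j+2)} .$$
We keep the $O(\epsilon^{-1}\log T)$ indices $j\ge0$ with $\mu_j\le TG/D$. The choice $\epsilon=1$ suffices for every result except the sharp leading constant. On a box, a round costs $O(|S_t|)$ operations per expert, since only active coordinates are read or changed.

\section{Regret Analysis}
\subsection{Preliminaries}

The first lemma takes the place of the log-determinant bound of SC-Adagrad. For weights $w_{t,i}\ge0$, $i\in S_t$, define the \emph{fresh weight} of $I\subseteq[T]$ as follows. It is the sum of $w_{t,i}$ over the pairs for which $t$ is the first round of $I$ with $i\in S_t$.

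\subsubsection*{Lemma 1}
Suppose every $I$ has fresh weight at most $\Gamma$, and $\sum_{t,i}w_{t,i}\le V$. Then for all $a\ge0$,
$$\sum_{t,i}\frac{w_{t,i}}{a+n_{t,i}}\le\Gamma\,\psi\Big(\frac{V}{(1+a)\Gamma}\Big).$$
In particular, $\Lambda(a)\le\gamma\,\psi\big(T/((1+a)\gamma)\big)$.

\pf Let $\phi(\theta)=\sum_{t,i}w_{t,i}(1-\theta)^{n_{t,i}-1}$. Put each round in $I$ independently with probability $\theta$. The expected fresh weight is $\theta\phi(\theta)$, so $\phi(\theta)\le\min\{V,\Gamma/\theta\}$.

The function $\phi$ is nonincreasing, and $(1-\theta)^a$ lies in $[0,1]$ and has integral $1/(1+a)$. Hence
$$\sum_{t,i}\frac{w_{t,i}}{a+n_{t,i}}=\int_0^1\phi(\theta)(1-\theta)^a\,d\theta\le\int_0^{1/(1+a)}\phi(\theta)\,d\theta\le\Gamma\,\psi\Big(\frac{V}{(1+a)\Gamma}\Big).$$
For the last claim take $w_{t,i}=\mathbf 1[i=i_t]$. The rounds that contribute fresh weight form a legal sequence, so $\Gamma=\gamma$ is valid.\eop

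\medskip The second lemma is the main step for random order. It extracts a long legal sequence with few paths from any list with many rare features.

\subsubsection*{Lemma 2}
Let $E_1,\dots,E_r\in\HH$ be a list with $r\le T$, repetitions allowed. Choose $v_s\in E_s$, and let $N_s$ be the number of entries containing $v_s$. For $a>0$ put
$$K=\sum_{s=1}^r\frac1{a+N_s},\qquad\rho=\frac{T}{aK}\ge1 .$$
Then there is a legal sequence of length at least $K/32$ in which $P_j\le8\sqrt\rho$ for every $j$.

\pf Let $\beta_s=1/(a+N_s)$. The indices with $\beta_s<K/(2T)$ contribute at most $K/2$. The other values lie in $[K/(2T),1/a]$, whose endpoints have ratio $2\rho$. Cutting this interval at its geometric mean gives an index set $J$ with
$$\sum_{s\in J}\beta_s\ge\frac K4,\qquad\max_J\beta_s\le\sqrt{2\rho}\,\min_J\beta_s .$$
Order $J$ by nondecreasing $\beta_s$, and select each $s\in J$ independently with probability $\beta_s/4$. We bound the probabilities of two bad events for $s$.

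The first is that an earlier selected entry contains $v_s$. At most $N_s$ entries could do so, and each is selected with probability at most $\beta_s/4$. Since $N_s\beta_s\le1$, this event has probability at most $1/4$.

For the second, write $s\to s'$ if $s'$ is later than $s$ and $v_s\in E_{s'}$. Let $X_s$ count the directed paths from $s$ whose other vertices are all selected. It depends only on later selections, so
$$\E X_s=1+\sum_{s':\,s\to s'}\frac{\beta_{s'}}4\,\E X_{s'} .$$
The sum has at most $1/\beta_s$ terms. Thus $Y=\max_J\beta_s\E X_s$ satisfies $Y\le\max_J\beta_s+Y/4$, which gives $\E X_s\le\frac43\sqrt{2\rho}\le2\sqrt\rho$. The second bad event is $X_s>8\sqrt\rho$. By Markov's inequality it has probability at most $1/4$.

Neither event depends on whether $s$ is selected. Keep the selected indices for which neither occurs. They form a legal sequence with the stated bound on paths, and their expected number is at least $\sum_J\beta_s/8\ge K/32$.\eop

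\subsection{Meta Regret}
Fix an expert $j$, and write $\mu=\mu_j$ and $\z_t=\x_t^j-\x_t$. Since $s_t^\mu(\x_t)=0$, the meta regret against this expert is $R_T^{Meta}=-\sum_ts_t^\mu(\x_t^j)$.

\subsubsection*{Lemma 3}
$$R_T^{Meta}\le\Big(\frac{8G^2}{\mu}+4GD\Big)\ln(j+2)-\frac\mu4\sum_{t=1}^T\|\z_t\|_{S_t}^2 .$$
This is proved in Appendix A.

\subsection{Expert Regret}
The expert regret is $R_T^{Expert}=\sum_t\big(s_t^\mu(\x_t^j)-s_t^\mu(\x^*)\big)$. Define
$$Q_\mu(\delta)=\sum_{t=1}^T\sum_{i\in S_t}\frac{g_{t,i}^2}{\delta+\mu n_{t,i}} .$$

\subsubsection*{Lemma 4}
For every $\delta>0$, we have $Z_T\le Q_\mu(\delta)+\delta D^2/\epsilon+G^2/(4\mu)$.

\pf The rounds with $\delta_t\ge\delta$ contribute at most $Q_\mu(\delta)$. Since $\delta_t$ is nondecreasing, any other rounds form an initial segment $1,\dots,t_0$. There $Z_{t_0-1}\le\delta D^2/\epsilon$, and round $t_0$ adds at most $G^2/\delta_{t_0}\le G^2/(4\mu)$.\eop

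\subsubsection*{Lemma 5}
$$R_T^{Expert}\le\Big(\frac12+\epsilon\Big)Z_T+\frac{2\mu D^2}\epsilon+\frac\mu4\sum_{t=1}^T\|\z_t\|_{S_t}^2 .$$

\pf Let $\h_t=\nabla s_t^\mu(\x_t^j)$. The weighted projection is nonexpansive, so
$$\langle\h_t,\x_t^j-\x^*\rangle\le\tfrac12\|\x_t^j-\x^*\|_{A_t}^2-\tfrac12\|\x_{t+1}^j-\x^*\|_{A_t}^2+\tfrac12\|\h_t\|_{A_t^{-1}}^2 .$$
The surrogate is quadratic, so
$$s_t^\mu(\x_t^j)-s_t^\mu(\x^*)=\langle\h_t,\x_t^j-\x^*\rangle-\tfrac\mu2\|\x_t^j-\x^*\|_{S_t}^2 .$$
With $A_0=0$ and $\delta_0=0$, every $\y$ satisfies $\|\y\|_{A_t}^2-\|\y\|_{A_{t-1}}^2=(\delta_t-\delta_{t-1})\|\y\|^2+\mu\|\y\|_{S_t}^2$. Summing over $t$ gives
$$R_T^{Expert}\le\frac{\delta_TD^2}2+\frac12\sum_t\|\h_t\|_{A_t^{-1}}^2 .$$
The first term is at most $2\mu D^2/\epsilon+\epsilon Z_T/2$. For the second, $\h_t$ equals $\g_t+\mu\z_t$ on $S_t$ and is zero elsewhere. Since $A_t\succeq(4\mu/\epsilon)I$,
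$$\|\h_t\|_{A_t^{-1}}^2\le(1+\epsilon)\|\g_t\|_{A_t^{-1}}^2+\Big(1+\frac1\epsilon\Big)\frac{\epsilon\mu}4\|\z_t\|_{S_t}^2\le(1+\epsilon)\|\g_t\|_{A_t^{-1}}^2+\frac\mu2\|\z_t\|_{S_t}^2 .$$
Adding these estimates proves the lemma.\eop

\subsection{Total Regret}
Add Lemmas 3 and 5, so that the terms in $\z_t$ cancel, and apply Lemma 4. For every $j$ and $\delta>0$ we obtain
\begin{equation}\label{total}
-\sum_ts_t^{\mu_j}(\x^*)\le\Big(\frac12+\epsilon\Big)Q_{\mu_j}(\delta)+\frac{(2\mu_j+\frac32\delta)D^2}\epsilon+\Big(\frac{9G^2}{\mu_j}+4GD\Big)\ln(j+2).
\end{equation}

\subsubsection*{Theorem 1}
Let Assumptions 1--3 hold with $\tau\ge1$, and put $M=(18G^2/\lambda+4GD)\ln(2+2\epsilon^{-1}\ln\tau)$. For every $\delta\ge\lambda$,
\begin{equation}\label{main}
R_T\le\frac{1+5\epsilon}2\,Q_\lambda(\delta)+\frac{4\delta D^2}\epsilon+M .
\end{equation}
Consequently, with $\Gamma=\min\{\gamma G^2,\ \sum_i\max_tg_{t,i}^2\}$,
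\begin{equation}\label{gamma}
R_T\le(1+5\epsilon)\frac{\Gamma}{2\lambda}(1+\ln T)+\frac{4\lambda D^2}\epsilon+M .
\end{equation}
For $\epsilon=1$ we also have $R_T\le15GD\sqrt T$, for every $\lambda\ge0$ and with no condition on $\tau$.

\pf If $\lambda>TG/D$, Assumption 3 bounds the regret of each round by $G^2/(2\lambda)$, so $R_T\le GD/2\le M$.

Otherwise take $j=\lfloor\log_{1+\epsilon}\tau\rfloor\le2\epsilon^{-1}\ln\tau$, so that $\mu_j\le\lambda<(1+\epsilon)\mu_j$. By Assumption 3, $R_T$ is at most the left side of \eqref{total}. Now $Q_{\mu_j}\le(1+\epsilon)Q_\lambda$ and $(1+2\epsilon)(1+\epsilon)\le1+5\epsilon$ give \eqref{main}.

For \eqref{gamma}, take $\delta=\lambda$ and use Lemma 1 with $w_{t,i}=g_{t,i}^2$ and $V=T\Gamma$. Fresh weights are at most $\Gamma$, because at most $\gamma$ rounds contribute and each feature contributes at most once.

Finally, convexity alone gives $R_T\le-\sum_ts_t^{\mu_0}(\x^*)+\mu_0TD^2/2$. Apply \eqref{total} with $j=0$ and $\delta=G\sqrt T/D$.\eop

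\medskip Since $\Gamma\le dG_\infty^2$ always, and $\Gamma\le G^2$ for dense losses, the leading term of \eqref{gamma} covers the worst-case rates of both SC-Adagrad and Maler.

\medskip\noindent\textbf{Remark:} If $C$ has an interior and $\lambda>0$, the active sets need not be supplied. Play $(1-T^{-2})\x_t+T^{-2}\y_t$, where $\y_t$ is uniform on $C$ and independent of $f_t$ and the past, and feed the resulting gradient to the algorithm. For $i\in S_t$, the derivative $\partial_if_t$ is strictly increasing in $x_i$. Hence $S_t$ is almost surely the support of the observed gradient. In the proof above, each round costs an extra $T^{-2}(GD+\mu_jD^2)$, which is at most $2GD$ in total.

\subsection{Minimax Regret}
In this subsection $C$ is the ball of diameter $D$ about the origin, $\sigma\le1/2$ and $\tau\ge1$. (On a ball, Assumptions 1 and 3 already force $\sigma\le2$.) We take $\epsilon=1$ unless stated otherwise. The lower bounds hold for randomized learners that know $\lambda$ and $\HH$ and see all of $f_t$ after each round. They rest on two lemmas proved in Appendix B.

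\subsubsection*{Lemma 6}
Fix $S_1,\dots,S_T$, known to the learner. Let $a>0$ and $0<c\le\min\{G-\lambda D,\ \lambda D(a+1)/4\}$. There are random losses with these active sets, satisfying Assumptions 1 and 3, on which every learner has
$$\E R_T\ge\min\Big\{\frac{c^2}{2\lambda}\Lambda(a),\ \frac{\lambda aD^2}{32}\Big\}.$$

\subsubsection*{Lemma 7}
For every learner there are i.i.d.\ losses satisfying Assumptions 1 and 3 on which $\E R_T\ge G^2W/(160\lambda)$.

\subsubsection*{Theorem 2 (every sequence of active sets)}
Fix $S_1,\dots,S_T$ and let $B=\min_{a\ge1}\{\sigma^2a+\Lambda(a)\}$. Algorithm 1 has $R_T\le44\,G^2B/\lambda$. Every learner, even one told the sequence in advance, has $\E R_T\ge G^2B/(64\lambda)$ on some losses with these active sets.

\pf We use the inequality
\begin{equation}\label{elem}
y+\ln(1+z/y)\ge\ln(1+z)\qquad(y,z>0),
\end{equation}
which follows from $e^y\ge1+y$. Since $m_t\le t$, we have $\Lambda(a)\ge\ln(1+T/(2a))$ for $a\ge1$. So \eqref{elem} gives $B\ge\ln(1+\tau^2/2)\ge\frac12\ln(2\tau)$. Hence $M\le20(G^2/\lambda)\ln(2\tau)\le40G^2B/\lambda$. Also $Q_\lambda(\lambda a)\le G^2\Lambda(a)/\lambda$. The upper bound now follows from \eqref{main} with $\delta=\lambda a$.

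For the lower bound, let $a>0$ solve $\sigma^2a=\Lambda(a)$. Since $m_1=1$, we have $a(a+1)\ge\sigma^{-2}\ge4$. Thus $a\ge1$ and $\sigma(a+1)\ge1$, so Lemma 6 applies with $c=G/4$. It gives $\E R_T\ge G^2\Lambda(a)/(32\lambda)\ge G^2B/(64\lambda)$.\eop

\subsubsection*{Theorem 3 (worst order)}
For every $\HH$, the minimax regret is within universal constants of $(G^2/\lambda)\,\gamma\ln(1+\tau/\gamma)$, and Algorithm 1 attains this order. As $T\to\infty$ with everything else fixed, the minimax regret lies between
$$(1-o(1))\,\gamma\,\frac{(G-\lambda D)^2}{2\lambda}\ln T\qquad\text{and}\qquad(1+o(1))\,\gamma\,\frac{G^2}{2\lambda}\ln T .$$
Algorithm 1 with $\epsilon=(\ln T)^{-1/2}$ attains the second bound on every decision set.

\pf Lemma 1 with $a=\min\{\gamma,\tau\}/\sigma^2$ gives $B\le2\gamma\psi(\tau/\gamma)$. With Theorem 2 this proves the upper bound.

For the lower bound, take a legal sequence of length $k=\min\{\gamma,\lfloor\tau\rfloor\}\le T$. Present $E_1,\dots,E_k$ in this order, in blocks of at least $\lfloor T/k\rfloor$ rounds. In the $r$-th round of block $j$, the feature $v_j$ has count $r$. So for $a\ge1$,
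\begin{equation}\label{blocks}
\Lambda(a)\ge k\sum_{r=1}^{\lfloor T/k\rfloor}\frac1{a+r}\ge k\ln\Big(1+\frac T{4ka}\Big).
\end{equation}
By \eqref{elem} with $y=\sigma^2a/k$, we get $B\ge k\ln(1+\tau^2/(4k^2))$. If $k=\gamma$, then $\tau/\gamma\ge1$ and this is $\gtrsim\gamma\ln(1+\tau/\gamma)$. Otherwise it is at least $\frac\tau2\ln\frac54$, and $\tau\ge\gamma\ln(1+\tau/\gamma)$. Now apply Theorem 2.

The asymptotic upper bound follows from \eqref{gamma}. The asymptotic lower bound follows from Lemma 6 and \eqref{blocks}, with $c=G-\lambda D$ and $a=\ln^2T$.\eop

\subsubsection*{Theorem 4 (random order)}
If $S_1,\dots,S_T$ are exchangeable, Algorithm 1 has $\E R_T\lesssim G^2W/\lambda$, however the losses on these sets are chosen. Hence, for every $\HH$, the minimax regret is within universal constants of $G^2W/\lambda$, both for i.i.d.\ losses and for uniformly shuffled lists of losses.

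\pf The lower bound is Lemma 7. It covers shuffling because an i.i.d.\ sample is a mixture of shuffled lists. By Theorem 2, it remains to show $\E B\le513W$.

A legal sequence of length one shows that $W\ge\ln(1+\tau^2)>1/2$. Set $a=W/\sigma^2\ge1$. It suffices to prove $\E\Lambda(a)\le512W$.

Let $K$ be the largest value of the sum in Lemma 2, over all lists of length at most $T$ and all choices of features. Let $\rho=T/(aK)$, so that $\tau^2=\rho KW$. Exchangeability of the first $t$ sets gives
$$\E\frac1{a+m_t}=\frac1t\,\E\sum_{s\le t}\frac1{a+\min_{i\in S_s}n_{t,i}}\le\min\Big\{\frac1a,\frac Kt\Big\}.$$
Comparing the sum over $t$ with an integral, we get
$$\E\Lambda(a)\le K\psi\Big(\frac{\tau^2}{KW}\Big)=K(1+\ln\rho).$$
If $K\le32$, this is at most $32\psi(\tau^2)\le64W$. So assume $K>32$.

Every subsequence of the sequence in Lemma 2 is legal, and one of length $k$ has $P\le8k\sqrt\rho$. By the definition of $W$,
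\begin{equation}\label{key}
W\ge k\ln\Big(1+\frac{KW\sqrt\rho}{8k^2}\Big)\qquad\text{for all integers }1\le k\le\lceil K/32\rceil .
\end{equation}

We first show $K\le128W$. This is immediate if $K/32<2W$. Otherwise we may take $k=\lceil2W\rceil\le4W$ in \eqref{key}. This gives $\ln(1+K/(128W))\le1/2$, and the claim follows.

Now take $k=\lceil K/32\rceil\le K/16$ in \eqref{key}. We obtain
$$W\ge\frac K{32}\ln\Big(1+\frac{\sqrt\rho}4\Big)\ge\frac K{128}\ln(1+\sqrt\rho)\ge\frac K{512}(1+\ln\rho),$$
where the last step uses $(1+\sqrt\rho)^4\ge16\rho$.\eop

\subsubsection*{Corollary 1 (three rates)}
Fix $\lambda,G,D$ and any nonempty class of families, in arbitrary dimensions. As $T\to\infty$, the supremum of the minimax regret over the class has the following order.
\begin{center}
\begin{tabular}{lcc}
\hline
 & worst order & random order\\\hline
$\gamma$ bounded & $\log T$ & $\log T$\\
$\gamma$ unbounded, $\alpha$ bounded & $\sqrt T$ & $\log^2T$\\
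$\alpha$ unbounded & $\sqrt T$ & $\sqrt T$\\\hline
\end{tabular}
\end{center}

\pf The worst-order column follows from Theorem 3 and $\alpha\le\gamma$. For the other column we estimate $W$. The first row follows from $\ln(1+\tau^2)\le W\le\gamma\ln(1+\tau^2)$. For the third row, $P\ge k$ and $\ln(1+x^2)\le x$ give $W\le\tau$. A sequence with $k=P=\lceil\tau\rceil$ gives $W\gtrsim\tau$.

In the second row, a legal sequence of length $k=\lceil\log_2\tau\rceil$ has $P\le2\tau$. Hence $W\gtrsim\ln^2\tau$ for large $\tau$.

For the matching upper bound, group the indices of a legal sequence by $\lfloor\log_2P_j\rfloor$. By the recursion for $P_j$, each index sends at most one arrow into its own group. Each group is therefore a forest, and some half of it spans no arrow. Thus $k\le2\alpha(1+\log_2P)$. Sequences with $P\le\tau^2$ then contribute $O(\alpha\ln^2\tau)$ to $W$, and the others contribute at most $\tau^2/P\le1$.\eop

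\medskip\noindent\textbf{Remark:} The path count in Theorem 4 cannot be replaced by a function of $d$, $\gamma$ and $\alpha$. Let $\tau$ be large, and arrange the features in $L=\lceil\log_2\tau\rceil$ levels of $m\le\tau^{1/4}$ columns. The following two families both have $d=\gamma=mL$ and $\alpha=m$.

In the first, a set consists of a feature and those below it in its column. All the sets form a legal sequence with $P\le2m\tau$, so $W\gtrsim m\ln^2\tau$.

In the second, a set consists of a feature and all lower levels. A legal sequence with $k_l\le m$ sets of level $l$ has $1+P\ge\prod_l(1+k_l)\ge(1+m)^{k/m}$. Hence $W\lesssim m\ln^2\tau/\ln(1+m)$.

\section{Conclusion and Future Work}
For losses that are strongly convex in their active features, the factor in front of $\log T$ is the Grundy covering number. For shuffled data, the regret is governed by legal sequences with few directed paths. One algorithm attains both rates without knowing the modulus, the family or the type of order.

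Our upper bound holds on every compact convex set, but the matching lower bounds are proved only for balls. The finite-horizon rate on a box remains open. So does the factor $(1-\lambda D/G)^2$ between the two leading constants in Theorem 3. We also do not know what a deterministic learner can achieve when it sees only gradients, which may vanish on some active features.

\appendix

\section{Proof of Meta Regret}
We use the potential argument of \cite{metagrad,maler}. Let $y=-\eta_j\langle\g_t,\z_t\rangle$, so that $|y|\le\eta_jGD\le1/2$. Since $\g_t$ is supported on $S_t$ and $\eta_jG^2\le\mu_j/4$, we have $y^2\le\frac14\eta_j\mu_j\|\z_t\|_{S_t}^2$. Therefore
$$\exp\big(-\eta_js_t^{\mu_j/2}(\x_t^j)\big)\le e^{y-y^2}\le1+y .$$
Multiply by $\pi_t^j$ and sum over the experts. By the definition of $\x_t$,
$$\sum_j\pi_{t+1}^j\le\sum_j\pi_t^j-\Big\langle\g_t,\sum_j\pi_t^j\eta_j(\x_t^j-\x_t)\Big\rangle=\sum_j\pi_t^j .$$
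The initial weights sum to at most one, so $\pi_{T+1}^j\le1$. Taking logarithms gives
$$-\sum_ts_t^{\mu_j/2}(\x_t^j)\le\frac1{\eta_j}\ln\frac1{\pi_1^j}\le\frac{2\ln(j+2)}{\eta_j}.$$
Lemma 3 follows because $s_t^{\mu_j}(\x_t^j)=s_t^{\mu_j/2}(\x_t^j)+\frac{\mu_j}4\|\z_t\|_{S_t}^2$.\eop

\section{Proof of the Lower Bounds}

\subsection*{Proof of Lemma 6}
Start from $\y_1=\mathbf 0$. If $\|\y_t\|\le D/4$, let $\xi_t=\pm c$ with a fresh uniform sign. Otherwise let $\xi_t=0$. Define
$$f_t(\x)=\xi_tx_{i_t}+\frac\lambda2\|\x-\y_t\|_{S_t}^2,\qquad\y_{t+1}=\y_t-\frac{\xi_t}{\lambda(a+m_t)}\,\mathbf e_{i_t}.$$
Each step has length at most $D/4$, so every $\y_t$ lies in $C$. The gradients on $C$ have norm at most $c+\lambda D\le G$, and Assumption 3 holds. Since $\xi_t$ has conditional mean zero, every learner has $\E f_t(\x_t)\ge0$.

Let $F_t(\x)=\frac{\lambda a}2\|\x\|^2+\sum_{s\le t}f_s(\x)$. Its Hessian is diagonal with entries $\lambda(a+n_{t,i})$. The point $\y_1$ minimizes $F_0$. If $\y_t$ minimizes $F_{t-1}$ over $\mathbb R^d$, then $\nabla F_t(\y_t)=\xi_t\mathbf e_{i_t}$. Hence $\y_{t+1}$ minimizes $F_t$, and
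$$F_t(\y_{t+1})=F_{t-1}(\y_t)+\xi_ty_{t,i_t}-\frac{\xi_t^2}{2\lambda(a+m_t)} .$$
Sum over $t$, take expectations, and compare the learner with $\y_{T+1}$:
$$\E R_T\ge-\E\sum_tf_t(\y_{T+1})=\E\Big[\frac{\lambda a}2\|\y_{T+1}\|^2+\sum_t\frac{\xi_t^2}{2\lambda(a+m_t)}\Big].$$
If no $\xi_t$ is zero, the sum equals $c^2\Lambda(a)/(2\lambda)$. Otherwise the walk has stopped with $\|\y_{T+1}\|>D/4$, and the first term is at least $\lambda aD^2/32$.\eop

\subsection*{Proof of Lemma 7}
Take a legal sequence attaining $W$. Draw an index $J$ with $\Pr(J=j)=q_j=P_j/P\ge1/P$. The recursion for $P_j$ gives
$$p_j:=\Pr(v_j\in E_J)=q_j+\sum_{l:\,j\to l}q_l\in[q_j,2q_j].$$
Let $r=\sigma/\sqrt k\le1/2$ and $\theta\in[-r,r]^k$. In each round, independently draw $J$ and then a sign $\xi$ with mean $\theta_J$. Use the loss
$$f(\x)=\frac G2\,\xi\,x_{v_J}+\frac\lambda2\|\x\|_{E_J}^2 ,$$
which satisfies Assumptions 1 and 3.

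The features $v_j$ are distinct. So the mean loss $F$ is minimized by the point $\mathbf u$ with $u_{v_j}=-Gq_j\theta_j/(2\lambda p_j)$ and all other entries zero. This point lies in $C$, because $\|\mathbf u\|\le Gr\sqrt k/(2\lambda)=D/2$. Define the estimator $\hat\theta_{t,j}=-2\lambda p_jx_{t,v_j}/(Gq_j)$. Then
$$F(\x_t)-F(\mathbf u)\ge\sum_j\frac{\lambda p_j}2(x_{t,v_j}-u_{v_j})^2\ge\frac{G^2}{16\lambda}\sum_jq_j(\hat\theta_{t,j}-\theta_j)^2 .$$

We use the following form of the van Trees inequality \cite{gill}. Suppose a scalar parameter has a smooth prior density on an interval, which vanishes at the endpoints and has Fisher information $I_0$. Suppose the data take finitely many values, with probabilities that are positive and smooth in the parameter, and have Fisher information at most $I$. Then every estimator has Bayes mean squared error at least $1/(I+I_0)$.

Give the $\theta_j$ independent squared-cosine priors on $[-r,r]$, for which $I_0\le10/r^2$. One sample $(J,\xi)$ has Fisher information $q_j/(1-\theta_j^2)\le10q_j$ about $\theta_j$. Conditioning on the other parameters and on the learner's randomness, we get
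$$\E(\hat\theta_{t,j}-\theta_j)^2\ge\frac1{10\big((t-1)q_j+k/\sigma^2\big)} .$$
Since $\E R_T\ge\sum_t\E[F(\x_t)-F(\mathbf u)]$, comparison with an integral gives
$$\E R_T\ge\frac{G^2}{160\lambda}\sum_{j=1}^k\ln\Big(1+\frac{q_j\sigma^2T}k\Big)\ge\frac{G^2}{160\lambda}\,k\ln\Big(1+\frac{\tau^2}{kP}\Big)=\frac{G^2W}{160\lambda}.$$
This holds on average over $\theta$, and hence for some fixed $\theta$.\eop

\end{document}
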